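# Sequential $L_2$-approximation with small oversampling and application to Monte-Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized algorithms that approximate a function in $L_2$ on more and more elements of an orthonormal system, keeping all the function values already computed. The system is known in advance and may be unbounded, and the algorithm chooses its points. For any $\delta>0$, one sequence of points reaches each dimension $K$ after at most $(1+\delta)K+1$ evaluations in expectation, while the ratio of the quadratic error to that of the orthogonal projection, averaged over the steps with any prescribed weights, is at most $1+1/\delta$. Over all systems, this constant is optimal for linear algorithms, even for those that draw a separate sample for each dimension. If the squared truncation errors obey a prescribed bound $\xi(K)$, no averaging is needed: one sequence achieves, for every $M\ge2$, the quadratic error $4\min_{K<M}\frac{M}{M-K}\xi(K)$ with at most $M+1$ evaluations in expectation. We deduce bounds for numerical integration. The proofs are not constructive.

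*Keywords:* Sequential approximation, Monte-Carlo integration, Determinantal sampling, Minimax theorem

## 1. Introduction

### 1.1. The problem

Let $Y$ be a random variable in $\mathbb R^d$ with law $\mu$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Our standing assumption is

**(H1)** the finite or infinite family $(\phi_k)_{k\ge1}$ is orthonormal in $L_2(\mu)$.

For a square integrable Borel function $f:\mathbb R^d\to\mathbb R$, set
$$\alpha_k^\star=\mathbb E(f(Y)\phi_k(Y)),\qquad P_Kf=\sum_{k\le K}\alpha_k^\star\phi_k,\qquad r_K=f-P_Kf .$$
Given integers $1\le K_1\le K_2\le\cdots$, we wish to estimate $P_{K_1}f,P_{K_2}f,\dots$ in turn. The cost is the number of evaluations of $f$.

A *linear sequential algorithm* consists of random integers $\mathcal M_1\le\mathcal M_2\le\cdots$, random points $x_i$ and random weights $w_{n,k,i}$, whose joint law does not depend on $f$. At step $n$ it returns
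$$f_n=\sum_{k\le K_n}\alpha_k^n(f)\phi_k,\qquad \alpha_k^n(f)=\sum_{i\le\mathcal M_n}w_{n,k,i}f(x_i).\tag{1.1}$$
Thus $\mathcal M_n$ counts all the evaluations made since the start. The quadratic error is
$$\mathcal E_n:=\mathbb E\|f-f_n\|^2=\|r_{K_n}\|^2+\sum_{k\le K_n}\mathbb E(\alpha_k^n(f)-\alpha_k^\star)^2.\tag{1.2}$$

The algorithm SALT of Gobet and Surana [12] is of this type. It draws $M_n$ new copies of $Y$ at step $n$. Assuming $|\phi_k|\le c_k$, their Theorem 2.1 states that
$$\mathcal E_n\le\|r_{K_n}\|^2+\frac{\sum_{k\le K_n}c_k^2}{M_n}\,\mathcal E_{n-1}.\tag{1.3}$$
This recursion contracts only if every step pays again for all the coefficients. We show that, with suitably chosen points, each coefficient is paid for once. Our Theorem 2.1 has three consequences, each obtained with its own algorithm.

i) If $M_n>K_n-K_{n-1}$ (with $K_0=0$), one can achieve $\mathbb E\mathcal M_n\le1+M_1+\dots+M_n$ and, for all $f$ and $n$,
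$$\mathcal E_n\le\|r_{K_n}\|^2+\frac{K_n}{M_n-(K_n-K_{n-1})}\,\|r_{K_n}\|^2.\tag{1.4}$$

ii) Given $\delta>0$ and a probability $(\pi_n)$ on the steps, one can achieve $\mathbb E\mathcal M_n\le(1+\delta)K_n+1$ for all $n$ and, for all $f$,
$$\sum_n\pi_n\frac{\mathcal E_n}{\|r_{K_n}\|^2}\le1+\frac1\delta.\tag{1.5}$$
No smaller constant holds for all systems, even if the linear estimators of the different steps use unrelated samples. For this criterion, working sequentially costs nothing.

iii) Given an infinite system and a positive non-increasing sequence $\xi$, there is an algorithm with the following property. For every $M\ge2$, it has a step $n$ with $\mathbb E\mathcal M_n\le M+1$ and
$$\mathcal E_n\le4\min_{1\le K<M}\frac{M}{M-K}\,\xi(K)\tag{1.6}$$
for all $f$ such that $\|r_K\|^2\le\xi(K)$ for every $K$.

These are existence results. Unlike SALT, our algorithms do not sample from the law of $Y$, they depend on the whole system, and we do not claim that they are unbiased. If a bound is required at each dimension and for all $f$, with oversampling $1+\delta\le2$, we only obtain the constant $1+12/\delta^2$. Whether $O(1/\delta)$ is possible in that sense is left open.

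### 1.2. Literature background and applications

Krieg [15] obtained optimal orders of convergence for unbounded systems by a multilevel scheme close to SALT. For a single space of dimension $K$, Cohen and Migliorati [8] analysed weighted least squares with $O(K\log K)$ points, and the logarithm was removed in [5, 7]. Chkifa and Dolbeault [6] allow any oversampling $1+\delta$. For large $K$ their error constants behave like $4/\delta^2$ when $\delta$ is small, and like $1+1/\delta$ when $\delta$ is large. Their algorithms are explicit and have a deterministic budget but, as they point out, the procedure is not hierarchical. A recent survey is [16].

For nested spaces, the closest works are those of Arras, Bachmayr and Cohen [1] and of Migliorati [20]. They recycle the samples and use a total of order $K\log K$. One may instead restart a single-space method at geometrically growing dimensions, but this multiplies the cost by a constant and so excludes small $\delta$. Small oversampling matters for smooth functions, because a constant factor in the cost becomes a large factor in the error (Section 3).

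We rely on three known ideas.

- Determinantal sampling has explicit error formulas. They go back to Ermakov and Zolotukhin [10], whose interpolation scheme has the constant $K+1$. When the covariance of the data is known, a factor of the form $M/(M-K)$ appears in Guruswami and Sinop [14]; see also [2]. The identity we use is found in [9, 11].
- Determinantal samples with ordered kernels can be nested. This is due to Lyons [17] and to Borcea, Brändén and Liggett [3].
- Average-case errors and Monte-Carlo errors are related by minimax duality; see Mathé [19].

Our contribution is to apply the duality to the whole sequence of steps. The dual variables then form increasing sequences of matrices, which is the order required for nesting.

### 1.3. Organization of the paper

Section 2 contains the construction, the error bounds, the application to integration and the lower bound. Section 3 treats examples. The proofs of the lemmas and of the lower bound are in the appendices.

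*Extra notations.*

- $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order of symmetric matrices. For $S\subset\{1,\dots,D\}$, $\mathbb R^S$ is the set of vectors of $\mathbb R^D$ supported on $S$.
- For a random integer $X\ge0$, we write $X\in\mathcal P(m)$ if $\mathbb Ee^{tX}\le\exp(m(e^t-1))$ for all $t\ge0$. This implies $\mathbb EX\le m$ and the Poisson tail bound $\mathbb P(X\ge m+x)\le\exp(-x^2/(2m+2x/3))$.
- If $\|r_{K_n}\|=0$, the ratio $\mathcal E_n/\|r_{K_n}\|^2$ is $1$ when $\mathcal E_n=0$ and $+\infty$ otherwise.

## 2. The sequential algorithm

### 2.1. Heuristics

Suppose that the domain is finite and that $f$ is a random vector with a known second moment matrix $\Sigma$. Draw a set of points with probability proportional to the corresponding principal minor of $\lambda\Sigma$. Every coefficient can then be estimated with mean square error at most $1/\lambda$, and the expected number of points is at most $K+\lambda\,\mathbb E\|r_K\|^2$ for every $K$. Moreover, increasing $\lambda$ only requires adding points.

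If step $n$ may use $p_n$ points beyond $K_n$, the natural choice is therefore $\lambda_n=p_n/\|r_{K_n}\|^2$. Residuals decrease, so $\lambda_n$ increases whenever $p_n$ does. This monotonicity is preserved under mixtures of functions, and the minimax theorem then removes the need to know $\Sigma$.

### 2.2. Detailed construction

The algorithm is tuned by a finite or countable family of *targets* $(p^j,\omega^j)$, $j\ge1$. Here $p^j=(p^j_n)_{n\ge1}$ is a non-negative sequence, the spare budget devoted to target $j$. The weights $\omega^j$ form a probability on $\{(n,k):n\ge1,\ k\le K_n\}$ and say which errors are to be controlled. We assume that
$$m_n:=K_n+1+\sum_{j\ge1}p_n^j<\infty\qquad\text{for all }n.\tag{2.1}$$
The term $1$ pays for an auxiliary target, $p^0_n=1$ and $\omega^0_{n,k}=2^{-n}/K_n$, which provides compactness.

For each integer $\ell\ge1$ we build an algorithm for the steps $n\le\ell$, and then let $\ell\to\infty$.

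**i) Discretization.** Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-q}$ contained in $[-q,q)^d$ and the complement of their union. Let $\bar g$ be the conditional expectation of $g$ under $\mu$ given this partition. By martingale convergence, $\bar g\to g$ in $L_2(\mu)$ as $q\to\infty$. Choose $q\ge\ell$ such that
$$\sum_{k\le K_\ell}\|\phi_k-\bar\phi_k\|^2\le\ell^{-6}.\tag{2.2}$$
Let $\mu_1,\dots,\mu_D$ be the masses of the cells of positive measure. Draw $X_i$ from $\mu$ conditioned on cell $i$, and set
$$Jg=(\sqrt{\mu_i}\,g(X_i))_{i\le D},\qquad\text{so that}\qquad\mathbb E|Jg|^2=\|g\|^2.$$
The vectors $u_k=J\bar\phi_k$ are deterministic and $|u_k|\le1$. Let $Q_n$ be the orthogonal projection of $\mathbb R^D$ onto $\{u_1,\dots,u_{K_n}\}^\perp$.

**ii) Selection of the points.** The first lemma gathers the known facts that we need.

**Lemma 2.1.** *Let $0\preceq H_1\preceq\dots\preceq H_\ell$ be $D\times D$ matrices and set $\mathsf K_n=H_n(I+H_n)^{-1}$. There are random sets $S_1\subset\dots\subset S_\ell\subset\{1,\dots,D\}$ such that $|S_n|\in\mathcal P(\operatorname{tr}\mathsf K_n)$ and*
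$$\mathbb E\min_{a\in\mathbb R^{S_n}}(a-u)^\top H_n(a-u)=u^\top\mathsf K_nu\le|u|^2\qquad\text{for all }u\in\mathbb R^D.$$

A *plan* consists of random sets $S_1\subset\dots\subset S_\ell$ with $|S_n|\in\mathcal P(m_n+2/\ell)$, and of random vectors $a_{n,k}\in\mathbb R^{S_n}$, $k\le K_n$, taking finitely many values. Its error matrices are
$$R_{n,k}=\mathbb E\big[(a_{n,k}-u_k)(a_{n,k}-u_k)^\top\big].$$
For each target with $0\le j\le\ell$, let $\mathcal L^j$ be the set of sequences of matrices such that
$$0\preceq L_1\preceq\dots\preceq L_\ell,\qquad\operatorname{tr}L_\ell\le\ell,\qquad\operatorname{tr}(Q_nL_n)\le p^j_n+\ell^{-2}\quad(n\le\ell).\tag{2.3}$$

**Lemma 2.2.** *There is a plan such that, for every target with $0\le j\le\ell$ and every $L\in\mathcal L^j$,*
$$\sum_{n\le\ell}\sum_{k\le K_n}\omega^j_{n,k}\operatorname{tr}(R_{n,k}L_n)\le1+\frac1\ell.\tag{2.4}$$

Draw this plan independently of $(X_i)$ and set $\alpha_k^{n,\ell}(f)=a_{n,k}^\top Jf$. This estimator uses only the values $f(X_i)$, $i\in S_n$.

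**iii) Passage to the limit.**

**Lemma 2.3.** *There are a subsequence of levels $\ell$ and a linear sequential algorithm, with $\mathcal M_n\in\mathcal P(m_n)$ for all $n$, such that along this subsequence*
$$\mathbb E(\alpha^n_k(f)-c)^2\le\liminf_\ell\mathbb E(\alpha_k^{n,\ell}(f)-c)^2$$
*for every square integrable Borel function $f$, all $n$, all $k\le K_n$ and all $c\in\mathbb R$.*

This limit is our algorithm.

### 2.3. Convergence results

Fix $f$, a target $j$, and a non-decreasing sequence $\lambda_n\ge0$ such that
$$\lambda_n\|r_{K_n}\|^2\le p_n^j\qquad\text{for all }n.\tag{2.5}$$
Suppose first that $(\lambda_n)$ is bounded. At level $\ell$, let $\Sigma=\mathbb E[(Jf)(Jf)^\top]$, whose trace is $\|f\|^2$. Since $Q_nu_k=0$ for $k\le K_n$, the bound (2.2) gives
$$\operatorname{tr}(Q_n\Sigma)=\mathbb E|Q_nJf|^2\le\Big\|f-\sum_{k\le K_n}\alpha_k^\star\bar\phi_k\Big\|^2\le\big(\|r_{K_n}\|+\ell^{-3}\|f\|\big)^2\le\|r_{K_n}\|^2+3\ell^{-3}\|f\|^2 .$$
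Hence $(\lambda_n\Sigma)_{n\le\ell}\in\mathcal L^j$ for all large $\ell$. The plan is independent of $Jf$, so (2.4) reads
$$\sum_{n\le\ell}\sum_{k\le K_n}\omega^j_{n,k}\lambda_n\,\mathbb E\big(\alpha_k^{n,\ell}(f)-u_k^\top Jf\big)^2\le1+\frac1\ell.\tag{2.6}$$

The variable $u_k^\top Jf$ has mean $\int\bar\phi_kf\,d\mu$ and variance at most $\mathbb E|J(f-\bar f)|^2=\|f-\bar f\|^2$. It therefore tends to $\alpha_k^\star$ in mean square as $\ell\to\infty$. Lemma 2.3 and Fatou's lemma for series allow us to pass to the limit in (2.6). If $(\lambda_n)$ is unbounded, we apply the result to $\min(\lambda_n,\Lambda)$ and let $\Lambda\uparrow\infty$. This proves our main theorem.

**Theorem 2.1 (Error control along the steps).** *Assume* **(H1)**. *For any non-decreasing sequence $(K_n)$ and any family of targets satisfying (2.1), there is a linear sequential algorithm with $\mathcal M_n\in\mathcal P(m_n)$ for all $n$ and with the following property. For every $f\in L_2(\mu)$, every target $j$ and every non-decreasing sequence $\lambda_n\ge0$ satisfying (2.5),*
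$$\sum_n\sum_{k\le K_n}\omega^j_{n,k}\,\lambda_n\,\mathbb E(\alpha_k^n(f)-\alpha_k^\star)^2\le1.\tag{2.7}$$

The sequence $(\lambda_n)$ may depend on $f$, since the algorithm does not use it. We now make three choices of targets. The first gives the counterpart of (1.3).

**Corollary 2.1 (No error propagation).** *For any real numbers $M_n>K_n-K_{n-1}$, there is a linear sequential algorithm with $\mathcal M_n\in\mathcal P(1+M_1+\dots+M_n)$ that satisfies (1.4) for all $f$ and $n$.*

*Proof.* Let $s_j=M_j-(K_j-K_{j-1})$. Take $p^j_n=s_j\mathbf 1_{n\ge j}$, and let $\omega^j$ be uniform on the pairs $(j,k)$, $k\le K_j$. Then $m_n=1+M_1+\dots+M_n$. For $t>0$, the sequence $\lambda_n=s_j\mathbf 1_{n\ge j}/(\|r_{K_j}\|^2+t)$ satisfies (2.5). Apply (2.7) and (1.2), and let $t\downarrow0$. ∎

In particular, a function in the span of $\phi_1,\dots,\phi_{K_n}$ is recovered exactly at step $n$, whereas (1.3) gives geometric convergence.

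For $\delta\le1$, take $h=\delta/3$, $K_n=\lfloor(1+h)^n\rfloor$ and $s_n=h^2(1+h)^{n-1}$. Then $m_n\le(1+h)^{n+1}+1$. Given $K$, the first step with $(1+h)^n\ge K$ satisfies
$$\mathbb E\mathcal M_n\le(1+h)^2K+1\le(1+\delta)K+1,\qquad\mathcal E_n\le(1+12/\delta^2)\|r_K\|^2 .$$
Here each step has its own spare points. Sharing them between the steps gives the optimal constant on average.

**Corollary 2.2 (Average over the steps).** *For any $\delta>0$, any non-decreasing $(K_n)$ and any probability $(\pi_n)$, there is a linear sequential algorithm with $\mathcal M_n\in\mathcal P((1+\delta)K_n+1)$ for all $n$ that satisfies (1.5) for all $f$.*

*Proof.* Use the single target $p_n=\delta K_n$, $\omega_{n,k}=\pi_n/K_n$. For $t>0$, the sequence $\lambda_n=\delta K_n/(\|r_{K_n}\|^2+t)$ is non-decreasing and satisfies (2.5). By (2.7) and (1.2),
$$\sum_n\pi_n\frac{\mathcal E_n-\|r_{K_n}\|^2}{\|r_{K_n}\|^2+t}\le\frac1\delta .$$
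Let $t\downarrow0$. ∎

One may take $K_n=n$, and view $\pi$ as the law of an independent time at which the computation is interrupted. When the decay of the residuals is known, we obtain a bound at every budget.

**Corollary 2.3 (Every budget, on an approximation class).** *Let the system be infinite and let $\xi$ be a positive non-increasing sequence. There are dimensions $(K_n)$ and a linear sequential algorithm such that, for every $M\ge2$, some deterministic step $n=n(M)$ has $\mathcal M_n\in\mathcal P(M+1)$ and satisfies (1.6) for all $f$ in*
$$\mathcal F_\xi=\{f:\|r_K\|^2\le\xi(K)\text{ for all }K\ge1\}.$$

*Proof.* Set
$$\gamma_n=2^{1-n}\xi(1),\qquad v_n=\min_{K\ge1}\big(K+\xi(K)/\gamma_n\big),$$
and let $K_n$ be the smallest minimizer. If $K<K_n$, then $K_n-K<(\xi(K)-\xi(K_n))/\gamma_n$. This remains true with $\gamma_{n+1}$, so $K_{n+1}\ge K_n$. Also $v_1\le2$, and $v_n\uparrow\infty$ because $\xi>0$.

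Take $p^j_n=\xi(K_n)\mathbf 1_{n\ge j}/(2\gamma_j)$, and let $\omega^j$ be uniform on the pairs $(j,k)$, $k\le K_j$. Since $\sum_{j\le n}1/(2\gamma_j)\le1/\gamma_n$, we have $m_n\le v_n+1$. For $f\in\mathcal F_\xi$, the sequence $\lambda_n=\mathbf 1_{n\ge j}/(2\gamma_j)$ satisfies (2.5). Hence
$$\mathcal E_j\le\xi(K_j)+2\gamma_jK_j\le2\gamma_jv_j.$$
Let $n$ be the last index with $v_n\le M$. The inequality $v_{n+1}>M$ gives
$$\gamma_n=2\gamma_{n+1}<\frac{2\xi(K)}{M-K}\qquad\text{for all }K<M.\tag{2.8}$$
Since $\mathcal E_n\le2\gamma_nM$, we obtain (1.6). ∎

The minimum in (1.6) is the bound given by (1.4) when the whole budget $M$ is known beforehand and spent in one step. Serving all budgets with one sequence loses at most a factor $4$ against that bound.

### 2.4. Application to integration

Suppose that $\phi_1\equiv1$. Then $I_n=\alpha_1^n(f)$ estimates $\mathbb E(f(Y))$, and the other basis functions act as control variates.

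**Corollary 2.4.** *In the setting of Corollary 2.3, with $\phi_1\equiv1$, there is a linear sequential algorithm such that, for all $M\ge2$ and $n=n(M)$, we have $\mathcal M_n\in\mathcal P(M+1)$ and*
$$\mathbb E\big(I_n-\mathbb E(f(Y))\big)^2\le4\min_{1\le K<M}\frac{\xi(K)}{M-K}\qquad\text{for all }f\in\mathcal F_\xi.\tag{2.9}$$
*There is also one that satisfies (1.6) and (2.9) together, with $8$ in place of $4$.*

*Proof.* In the previous proof, let $\omega^j$ be the Dirac mass at $(j,1)$. Then (2.7) bounds the mean square error of $I_j$ by $2\gamma_j$, and (2.8) concludes. For the last claim, take the half-sum of the two choices of $\omega^j$. ∎

### 2.5. Comparison with non-sequential algorithms

A *linear rule in dimension $k$* is a single estimator $f_k$ of the form (1.1) on $\phi_1,\dots,\phi_k$. In the next statement, proved in Appendix D, the rules for different $k$ need not share any point.

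**Proposition 2.1.** *Let $\delta,\varepsilon>0$. For all large $N$ there are a law $\mu$ and an orthonormal system $\phi_1,\dots,\phi_N$ with the following property. For each $k\in[\sqrt N,N]$, let $f_k$ be a linear rule in dimension $k$ using at most $(1+\delta)k+1$ points in expectation. Then, for every probability $\pi$ on these integers,*
$$\sup_f\sum_k\pi_k\frac{\mathbb E\|f-f_k\|^2}{\|r_k\|^2}\ge1+\frac1\delta-\varepsilon.$$

Thus the constant in (1.5) cannot be lowered for linear algorithms, whatever the value of $\delta$.

## 3. Examples of $Y$ and vector spaces

### 3.1. Chebyshev and Legendre polynomials

Let $Y$ have the product arcsine law or the uniform law on $(-1,1)^d$. Order the corresponding tensorized orthonormal polynomials by their maximal partial degree. If $f$ has square integrable derivatives up to order $L$, then $\|r_K\|^2\le AK^{-a}$ for some $A$, where $a=2L/d$ [4, Section 5.8]. The best quadratic errors derived from (1.3) in [12] have order $M^{-a}$ for Chebyshev polynomials and $M^{-a/2}$ for Legendre polynomials.

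Apply Corollary 2.3 with $\xi(K)=K^{-a}$, use linearity, and take $K=\lfloor aM/(a+1)\rfloor$ in (1.6). For both systems,
$$\limsup_{M\to\infty}M^a\,\mathcal E_{n(M)}\le4(1+a)(1+1/a)^aA\le4e(1+a)A .$$
Corollary 2.4 gives the same bound for $M^{a+1}$ times the mean square integration error.

These orders are known [15]. The gain is that the constant of a single nested sequence grows only linearly with $a$. A method that has spent $cK$ evaluations on reaching dimension $K$ already incurs the factor $c^a$ in the truncation bound.

### 3.2. Other distributions and approximations

No bound on the $\phi_k$ is used, so Hermite polynomials, Laguerre polynomials and wavelets can be employed without damping.

Suppose, for any such system, that $\|r_K\|^2\le A\exp(-bK^\beta)$ with known $b>0$ and $\beta\in(0,1]$. For an integer $M\ge2$, take $K=M-\lfloor M^{1-\beta}\rfloor$. Then $M/(M-K)\le2M^\beta$ and $K^\beta\ge M^\beta K/M\ge M^\beta-1$. Corollary 2.3 gives
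$$\mathcal E_{n(M)}\le8e^bA\,M^\beta\exp(-bM^\beta).$$
The exponent is that of the truncation bound in dimension $M$.

## Appendix A. Proof of Lemma 2.1

For a symmetric matrix $0\preceq\mathsf K\preceq I$, the determinantal law with kernel $\mathsf K$ is the law of a random set $S$ such that $\mathbb P(T\subset S)=\det\mathsf K_T$ for all $T$. Here $\mathsf K_T$ is the principal submatrix indexed by $T$. We use three published facts.

- If $\mathsf K=H(I+H)^{-1}$ with $H\succeq0$, then $\mathbb P(S=T)=\det H_T/\det(I+H)$ [18, formula (2.12)].
- $|S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\mathsf K$ [18, Theorem 2.11]. Hence $|S|\in\mathcal P(\operatorname{tr}\mathsf K)$.
- If $\mathsf K\preceq\mathsf K'$, the two laws can be coupled so that $S\subset S'$ ([3, 17]; see [18, Theorem 2.9], combined with Strassen's theorem).

The kernels $\mathsf K_n=I-(I+H_n)^{-1}$ increase with $n$. Chaining the couplings of consecutive laws gives the nested sets.

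To prove the identity, write $H=H_n$, $S=S_n$ and $z=Hu$. When $H_S$ is invertible, which holds almost surely,
$$\min_{a\in\mathbb R^S}(a-u)^\top H(a-u)=u^\top Hu-z_S^\top H_S^{-1}z_S .$$
If $H_T$ is singular, some nonzero $y\in\mathbb R^T$ has $Hy=0$. Then $z^\top y=0$, so $(H+zz^\top)_T$ is singular too. Expanding in principal minors, we get
$$\det(I+H+zz^\top)=\sum_{T:\,\det H_T>0}\det H_T\,\big(1+z_T^\top H_T^{-1}z_T\big).$$
Dividing by $\det(I+H)$ gives $\mathbb E(z_S^\top H_S^{-1}z_S)=z^\top(I+H)^{-1}z$. Finally, $H-H^2(I+H)^{-1}=H(I+H)^{-1}\preceq I$. ∎

## Appendix B. Proof of Lemma 2.2

Let $\mathcal R$ be the set of arrays $R=(R_{n,k})$ of all plans. It is convex, because a mixture of two plans is a plan. Each $\mathcal L^j$ is non-empty, convex and compact. Let $\mathcal W$ be the convex hull of the arrays $(\omega^j_{n,k}L_n)_{n,k}$, where $0\le j\le\ell$ and $L\in\mathcal L^j$. It is compact. Set
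$$\langle R,W\rangle=\sum_{n\le\ell}\sum_{k\le K_n}\operatorname{tr}(R_{n,k}W_{n,k}).$$

Fix $W\in\mathcal W$. By convexity of the $\mathcal L^j$, we can write $W_{n,k}=\sum_j\theta_j\omega^j_{n,k}L^j_n$, where $\theta$ is a probability and $L^j\in\mathcal L^j$. The matrices $H_n=\sum_jL^j_n$ increase with $n$. Take the sets $S_n$ of Lemma 2.1, and let $a_{n,k}$ be the minimizer there for $u=u_k$.

We have $\mathsf K_n\preceq I$ and $\mathsf K_n\preceq H_n$, and $I-Q_n$ has rank at most $K_n$. Therefore
$$\operatorname{tr}\mathsf K_n\le K_n+\operatorname{tr}(Q_nH_n)\le m_n+(\ell+1)\ell^{-2}\le m_n+2/\ell,$$
so we have defined a plan. By Lemma 2.1,
$$\operatorname{tr}(R_{n,k}L^j_n)\le\operatorname{tr}(R_{n,k}H_n)\le|u_k|^2\le1\qquad\text{for all }j,n,k.$$
Hence $\langle R,W\rangle\le1$.

For a bilinear function on a product of two finite-dimensional convex sets, one of which is compact, the infimum and the supremum can be exchanged [21]. Thus
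$$\inf_{R\in\mathcal R}\sup_{W\in\mathcal W}\langle R,W\rangle=\sup_{W\in\mathcal W}\inf_{R\in\mathcal R}\langle R,W\rangle\le1 .$$
Any plan within $1/\ell$ of this infimum satisfies (2.4). ∎

## Appendix C. Proof of Lemma 2.3

*Uniform bounds.* Let $\ell\ge n$. For a unit vector $z$, the constant sequence $zz^\top$ belongs to $\mathcal L^0$. By (2.4), $z^\top R_{n,k}z\le2/\omega^0_{n,k}$. Consequently
$$\mathbb E(a_{n,k}^\top z)^2\le C_{n,k}|z|^2\quad\text{for all }z\in\mathbb R^D,\qquad C_{n,k}:=2+4/\omega^0_{n,k},$$
and this constant does not depend on $\ell$. Taking $z=Jg$, and then the coordinate vectors, gives
$$\mathbb E\big(\alpha_k^{n,\ell}(g)^2\big)\le C_{n,k}\|g\|^2,\qquad\mathbb E\sum_i\mu_i\,a_{n,k}(i)^2\le C_{n,k}.\tag{C.1}$$
The last sum is the sum of the squared weights of $\alpha_k^{n,\ell}$.

*Extraction.* Write the algorithm of level $\ell$ in the form (1.1), listing first the points of $S_1$, then those of $S_2\setminus S_1$, and so on. Complete the list with the point $\infty$ of the one-point compactification of $\mathbb R^d$. Put $w_{n,k,i}=0$ for $i>\mathcal M_n$. For $n>\ell$, put $\mathcal M_n=\mathcal M_\ell$ and $w_{n,k,i}=0$.

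Each coordinate of the countable family $(\mathcal M_n,x_i,w_{n,k,i})$ is tight as $\ell$ varies. Indeed, the $\mathcal M_n$ have bounded means, the $x_i$ lie in a compact space, and the weights satisfy (C.1). By the theorems of Prokhorov and Skorokhod, a subsequence can be realized so that all coordinates converge almost surely. The limit $(\mathcal M_n)$ is non-decreasing, and $\mathcal M_n\in\mathcal P(m_n)$ by Fatou's lemma. Replace each limit point equal to $\infty$ by $0$, and its weights by $0$. This defines a linear sequential algorithm.

*Semicontinuity.* If $g$ is continuous with compact support, then $\alpha_k^{n,\ell}(g)\to\alpha^n_k(g)$ almost surely. Write $\|\cdot\|_2$ for the mean square norm of random variables. Fatou's lemma and (C.1) give
$$\|\alpha_k^n(g)-c\|_2\le\liminf_\ell\|\alpha_k^{n,\ell}(f)-c\|_2+C_{n,k}^{1/2}\|f-g\|.\tag{C.2}$$

Let $\nu(B)=\mathbb E|\{i\le\mathcal M_n:x_i\in B\}|$, which is a finite measure. Choose continuous compactly supported functions $g_q$ converging to $f$ in $L_2(\mu+(1+f^2)^{-1}\nu)$ and, after extraction, $\nu$-almost everywhere. Then $\|f-g_q\|\to0$ and $\alpha^n_k(g_q)\to\alpha^n_k(f)$ almost surely. Apply (C.2) to $g_q$ and use Fatou's lemma once more. ∎

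## Appendix D. Proof of Proposition 2.1

We use the concentration of spectral statistics of Gaussian matrices, as in [13]. Fix $t\in(0,1)$ and $D=N^3$. Let $Z$ be a $D\times N$ matrix with independent standard Gaussian entries. Let $Z_k$ consist of its first $k$ columns, and let $Z_{S,k}$ consist of the rows of $Z_k$ indexed by $S$. Set
$$F_k(S)=\operatorname{tr}\big(Z_{S,k}^\top Z_{S,k}+t^2kI\big)^{-1}.$$

*Step 1: the mean.* Let $y_m=\mathbb EF_k(S)$ for $|S|=m$. This sequence is non-increasing. Consider $m+1$ independent Gaussian rows $z_i$, and put $G=\sum_iz_iz_i^\top$ and $q_i=z_i^\top(G-z_iz_i^\top+t^2kI)^{-1}z_i$. Then $\mathbb Eq_i=y_m$. The Sherman–Morrison formula and Jensen's inequality give
$$k-t^2k\,y_{m+1}=\mathbb E\operatorname{tr}\big(G(G+t^2kI)^{-1}\big)=\sum_i\mathbb E\frac{q_i}{1+q_i}\le(m+1)\frac{y_m}{1+y_m}.$$
Since $y_{m+1}\le y_m$, it follows that $k\le y_m\big(m+1-k+t^2k(1+y_m)\big)$. Hence, for $m\ge k$,
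$$y_m\ge h_k(m):=\frac{k}{m-k+1+2tk}.$$
Indeed, $t^2(1+y_m)\le2t$ if $y_m\le1/t$, and otherwise we use $h_k(m)\le1/(2t)$.

*Step 2: all subsets.* As a function of $Z_{S,k}$, $F_k(S)$ has a gradient of Frobenius norm at most
$$\sqrt k\,\sup_{s\ge0}\frac{2s}{(s^2+t^2k)^2}\le\frac1{t^3k}.$$
Gaussian concentration gives $\mathbb P(F_k(S)<y_{|S|}-t)\le\exp(-t^8k^2/2)$. There are at most $(D+1)^{2k/t}$ sets with $|S|\le2k/t$, and larger sets have $h_k(|S|)\le t$. Moreover, $\mathbb E\|Z^\top Z/D-I\|_F^2=N(N+1)/D\to0$. By a union bound, for large $N$ we can fix a matrix $Z$ such that
$$Z^\top Z\succeq(1-t)DI,\qquad F_k(S)\ge h_k(|S|)-t\quad\text{whenever }\sqrt N\le k\le N,\ |S|\ge k.\tag{D.1}$$

*Step 3: the system.* Let $\mu$ be uniform on $D$ points, and identify vectors of $\mathbb R^D$ with functions vanishing elsewhere. Obtain $(\phi_k)$ from the columns of $Z$ by the Gram–Schmidt process.

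On such functions, a linear rule has the form $f_k=Z_kAf$. Here $A$ is a random $k\times D$ matrix whose columns vanish outside a random set $S$ with $\mathbb E|S|\le(1+\delta)k+1$. If $\pi_k>0$, we may assume that $AZ_k=I$ almost surely, since otherwise the ratio is infinite for one of $\phi_1,\dots,\phi_k$. Then $|S|\ge k$. Among left inverses, the pseudo-inverse has the least Frobenius norm, so
$$\|A\|_F^2\ge\operatorname{tr}(Z_{S,k}^\top Z_{S,k})^{-1}\ge F_k(S).$$

Let $f$ be a vector of independent random signs, independent of the rules. We have $P_kZ_k=Z_k$ and $\operatorname{tr}(Z_kA)=k$. Using (D.1), and the fact that $h_k$ is convex and decreasing, we obtain
$$\mathbb E\|f_k-P_kf\|^2=\frac{\mathbb E\|Z_kA\|_F^2-k}{D}\ge(1-t)\Big(\frac1{\delta+2t+2/\sqrt N}-t\Big)-\frac1{N^2}.$$
The right-hand side exceeds $1/\delta-\varepsilon$ if $t$ is small and then $N$ is large. Summing against $\pi$, we find a deterministic sign vector $f$ with
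$$\sum_k\pi_k\,\mathbb E\|f_k-P_kf\|^2\ge\frac1\delta-\varepsilon.$$
Since $\|r_k\|\le\|f\|=1$, the decomposition (1.2) completes the proof. ∎
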